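# Nearly Tight Compression of k-Means Costs – Beyond the Sketching Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that any finite set of points in Euclidean space can be split into $N$ groups with $\log N\in O(\sqrt{k\log k}/\varepsilon)$, such that moving every point to the centroid of its group and adding a fixed offset preserves the cost of all $k$-means clusterings up to a $(1\pm\varepsilon)$ factor. For $k\ge\varepsilon^{-2}$ we obtain $\log N\in O\big(\varepsilon^{-2}(\log(\varepsilon^2k)+\log\log k)\big)$. The sketching trees of [Feldman et al.-SODA'13] and [Becchetti et al.-STOC'19] give $O(\varepsilon^{-2}\log k\log\frac1\varepsilon)$. Our groups are computed in randomized time polynomial in all parameters.

For $k\ge2$, small $\varepsilon$ and unrestricted dimension, the first bound is optimal when $k\log k\le\varepsilon^{-2}$, and the second is optimal throughout its range. In between, we determine $\log N$ up to an $O(\log\log k)$ factor. We give corresponding bounds in every dimension. The same bounds govern the number of bits per point used by an arbitrary encoding of the costs, for polynomially many or more points on a sufficiently fine grid. Finally, if the centroids must form a coreset, then $k^{\Theta(1/\varepsilon^2)}$ groups are necessary and sufficient.

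## 1 Introduction

Cost preserving sketches allow us to replace a point set by a simpler one before we know which clusterings will be of interest. We are given an $n\times d$ matrix $A$ whose rows are the points. A *$k$-clustering* is a partition of the row indices into at most $k$ clusters. Its cost is the sum of squared distances of the points to the centroids of their clusters. A sketch has to approximate the cost of every $k$-clustering, so it remains valid under any constraints on the clusters.

Sketches are usually measured by their dimension. PCA achieves $\lceil k/\varepsilon\rceil$ dimensions [6]. Becchetti et al. [2] showed that a random projection onto $O_\varepsilon(\log k+\log\log n)$ dimensions suffices, and Makarychev et al. [17] obtained $O(\varepsilon^{-2}\log(k/\varepsilon))$.

The proofs in [2] rest on a different kind of compression. Following Feldman et al. [10], they recursively split the input into a *sketching tree* and replace each leaf by copies of its centroid. The result is a sketch with about $k^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ *distinct points*, however large $n$ and $d$ are. Their data-dependent dimension reduction and their coresets are both derived from this object.

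How many distinct points are really needed? More generally, how many bits must be remembered about each point? Let $\ell=\log_2k$ and

$$R=\frac{\ln(1+\varepsilon\sqrt{k\ell})}{\varepsilon^2},\qquad \Psi(r)=\ell+d\ln\Big(1+\frac r{d+\ell}\Big).$$

Our main result is the following.

> Let $k\ge2$, let $\varepsilon$ be below an absolute constant, and suppose that $\varepsilon^2k\notin(1/\ell,\,1/\sqrt\ell)$. Then $\exp(\Theta(\Psi(R)))$ distinct points are sufficient, and in the worst case necessary, for a cost preserving sketch of a point set in $\mathbb R^d$.

In the excluded window, our bounds on the exponent differ by an $O(\log\log k)$ factor, and we do not close this gap. For $d\ge R$ we have $\Psi(R)=\Theta(R)$, which gives the following values.

| Range | Logarithm of the number of distinct points |
|---|---|
| $k\log k\le\varepsilon^{-2}$ | $\Theta(\sqrt{k\log k}/\varepsilon)$ |
| $k=\Theta(\varepsilon^{-2})$ | $\Theta(k\log\log k)$ |
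| $k\ge\varepsilon^{-3}$ | $\Theta(\varepsilon^{-2}\log k)$ |

The upper bound only moves points to centroids (Theorem 5.2), whereas the lower bound holds for every encoding (Theorem 6.3).

A bound on the number of distinct points says nothing when $n$ is smaller than that bound. We therefore also show that $O(\Psi(R))$ bits per point suffice, outside the window, as soon as $n$ is polynomial in $k$, $d$, $1/\varepsilon$ and the bit length of the coordinates (Theorem B.1). The decoder for this result is not efficient. As an example, for $k=1/\varepsilon$ we use about $\varepsilon^{-3/2}$ *bits* per point, where the bounds of [6, 17] give at least $\varepsilon^{-2}$ *coordinates*.

Becchetti et al. observe that their tree yields both a cost preserving sketch and a coreset, and that neither notion obviously implies the other. We show that for summaries made of centroids, coresets require $k^{\Theta(1/\varepsilon^2)}$ points (Theorem C.1). For $k=2$, the two notions thus have sizes $2^{\Theta(1/\varepsilon)}$ and $2^{\Theta(1/\varepsilon^2)}$.

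### Related Work

**Sketches with Few Distinct Points.** The closest results are [2, 10] and the partition coresets of Cohen-Addad et al. [7], which treat other powers of the distance and have size $k^{\mathrm{poly}(1/\varepsilon)}$. We are not aware of an earlier exponential lower bound for sketches with an offset.

**Bit Complexity.** Alon and Klartag [1] determined the number of bits needed to store inner products, and Indyk and Wagner [12] did so for distances. Zhu et al. [20] study the space needed to evaluate sets of $k$ centers, which is a different type of query from ours.

**Regularity.** The sketching tree is a relative of the weak regularity lemma of Frieze and Kannan [11], whose $2^{\Theta(1/\varepsilon^2)}$ parts are optimal for graphs [8]. Partitions that nearly preserve a covariance matrix are studied in [3, 13]. Our use of noise to produce a regular partition is inspired by these works and by Eldan [9].

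**Organization.** Section 2 collects our tools and Section 3 outlines the proofs. The decomposition is described in Section 4 and analyzed in Section 5. Section 6 contains the lower bound. Appendix A supplies two omitted proofs, Appendix B gives the encoding, and Appendix C discusses coresets.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. Entropy is measured in nats. Throughout, $k\ge2$.

We identify a partition of the rows with its *averaging matrix*, the orthogonal projection that replaces each row by the mean of its part. The cost of a $k$-clustering $\Pi$ is

$$\mathrm{cost}_A(\Pi)=\|A-\Pi A\|^2=\|A\|^2-\|\Pi A\|^2 .$$

**Definition 2.1** ([2, 6, 10])**.** A matrix $B$ with $n$ rows is an *$(\varepsilon,k)$-cost preserving sketch* of $A$ with offset $\kappa\ge0$ if $\mathrm{cost}_B(\Pi)+\kappa=(1\pm\varepsilon)\,\mathrm{cost}_A(\Pi)$ for all $k$-clusterings $\Pi$.

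Our upper bounds are stated in terms of

$$R^+(\varepsilon)=\min\left\{\frac{\sqrt{k\ell}}{\varepsilon},\ \frac{\ln(1+\varepsilon\sqrt{k\ell^3})}{\varepsilon^2}\right\}\ \ge R(\varepsilon).$$

If $\varepsilon^2k\le1/\ell$, the first term is $O(R)$. If $\varepsilon^2k\ge1/\sqrt\ell$, the second term is at most $5R$. In between, $R^+\le R+\varepsilon^{-2}\ln\ell\lesssim R(1+\ln\ell)$.

Both $\varepsilon R$ and $\varepsilon R^+$ are non-increasing in $\varepsilon$, and both are $\Theta(\ell)$ at $\varepsilon=1$. In particular, $R\gtrsim\ell/\varepsilon$. Rescaling $\varepsilon$ by a constant changes $R^+$ by a constant factor.

We measure errors in the norm $\|E\|_{(k)}=\max_\Pi\|\Pi E\|$, where $\Pi$ ranges over all $k$-clusterings.

**Lemma 2.2.**

1. *If $U$ has at most $k$ distinct rows, then $|\langle U,E\rangle|\le\|U\|\,\|E\|_{(k)}$.*
2. *For every averaging matrix $P$, we have $\|(I-P)E\|_{(k)}\le2\|E\|_{(k)}$.*
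3. *If the rows of $E$ are split into submatrices $E_1,E_2,\dots$, then $\|E\|_{(k)}^2\le\sum_j\|E_j\|_{(k)}^2$.*

*Proof.* For the first claim, $U=\Pi U$ for some $k$-clustering $\Pi$. For the second, $P$ is an average of permutation matrices, and these preserve the norm. For the third, refining $\Pi$ by the given split can only increase $\|\Pi E\|$. ∎

**Probabilistic Facts.** A random vector $\xi$ is *subgaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$. We use the following standard facts.

- **(F1)** The maximum of $Q\ge2$ independent standard Gaussians has mean $\tau\gtrsim\sqrt{\ln Q}$, and its deviation from $\tau$ is subgaussian.
- **(F2)** A subgaussian $\xi\in\mathbb R^r$ satisfies $\mathbb Ee^{\|\xi\|^2/4}\le2^{r/2}$.
- **(F3)** A sum of $h$ independent uniform signs has expected absolute value $\gtrsim\sqrt h$. The maximum of $p$ independent such sums has mean $\gtrsim\sqrt{h\min(h,\log p)}$.
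- **(F4)** If $y$ is a vector of independent uniform signs and $F$ is any random variable, then $I(y;F)\ge\frac12\mathbb E\|\mathbb E[y\mid F]\|^2$. This follows from Pinsker's inequality, applied to each coordinate.

**Nets.** The next two lemmas are essentially known, and we include proofs in Appendix A. The first is the dual Sudakov inequality [16], together with a refinement from [1, 4]. The second is a margin bound in the style of [18].

**Lemma 2.3.** *Any subset of the unit ball can be partitioned by a greedy net in either of the following ways.*

1. *Given a positive definite $M$ with trace at most $3$ and $h\ge1$, into $e^{O(h)}$ cells, such that $\|(z-z')M^{1/2}\|\le h^{-1/2}$ within each cell.*
2. *Given unit vectors $a_1,\dots,a_K$ and $\eta\in(0,1]$, into $\exp(O(\eta^{-2}\ln(2+\eta^2K)))$ cells, such that $\max_j|\langle z-z',a_j\rangle|\le\eta$ within each cell.*

**Lemma 2.4.** *Let $\nu$ be a finitely supported distribution on unit vectors and let $\beta,\delta\in(0,1]$. For a suitable $K\in O(\beta^{-1}\delta^{-2}\ln\frac2{\beta\delta})$, independent samples $a_1,\dots,a_K$ from $\nu$ have the following property with probability $0.99$. For every unit vector $v$,*

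$$\nu\big\{a:\ \langle v,a\rangle>\delta+\max_j|\langle v,a_j\rangle|\big\}\le\beta .$$

## 3 Our Techniques

Let $E$ be the matrix of displacements caused by moving the points to their centroids. The error on a clustering $\Pi$ consists of a quadratic term $\|\Pi E\|^2$ and a linear term $\langle\Pi A,E\rangle$.

Making $\|E\|_{(k)}^2$ a $\gamma$ fraction of the optimal cost takes $O(\ell/\gamma)$ bits per point. We achieve this by one round of random quantization, with no recursion. The quadratic term only needs $\gamma=\varepsilon$. The earlier analyses bound the linear term by Cauchy–Schwarz, which needs $\gamma=\varepsilon^2$.

This last step treats the rows of $\Pi A$ as arbitrary vectors. They are, however, centroids of disjoint subsets of the input, and we exploit this in two ways.

- **For small $k$, centroids lie in an ellipsoid** determined by the covariance of the input. We quantize in the dual norm, where the unit ball is cheap to cover.
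- **For large $k$, centroids lie close to a polytope** spanned by $O(k\ell^3)$ sampled directions. We record the inner products with these directions. The distance to the polytope is small enough to be handled by Cauchy–Schwarz.

For the lower bound, a third of the input consists of fixed *anchor* points. Regrouping the anchors creates many different systems of centroids, each of which measures inner products with the remaining points. These measurements reveal the remaining points digit by digit.

## 4 A Cluster Decomposition

We begin with our replacement for the sketching tree. Assigning a vector to its best aligned Gaussian is a classical rounding method, see for example [15].

**Lemma 4.1.** *Let $Z$ have $s$ rows of norm at most $1$, and let $\gamma\in(0,1]$. In randomized polynomial time we can give each row one of $k^{O(1/\gamma)}$ labels and write $Z=\hat Z+\Xi$, such that rows of $\hat Z$ with equal labels are equal and $\mathbb E\|\Xi\|_{(k)}^2\lesssim\gamma s$.*

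*Proof.* Let $Q=k^{\lceil1/\gamma\rceil}$. If $Q\ge s$, every row gets its own label and $\Xi=0$.

Otherwise, project the rows onto the top $\lceil k/\gamma\rceil$ right singular vectors of $Z$. The discarded matrix has squared operator norm at most $\gamma s/k$. Its squared $(k)$-norm is therefore at most $\gamma s$, and we put it into $\Xi$. Append one coordinate so that all rows become unit vectors in some dimension $r$. Deleting this coordinate at the end can only decrease the error.

Split the rows into batches of size $L=kr$. The fewer than $L$ remaining rows get their own labels. Draw $L$ independent codebooks of $Q$ standard Gaussian vectors each. If $z$ is the $j$th row of its batch, let $g$ be the vector in the $j$th codebook that maximizes $\langle g,z\rangle$. The label of $z$ consists of $j$ and the index of $g$. We set $\hat z=g/\tau$, with $\tau$ from (F1). There are at most $L(Q+1)\le k^{O(1/\gamma)}$ labels.

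The component of $g$ orthogonal to $z$ is a standard Gaussian independent of $\langle g,z\rangle$. By (F1), $g-\tau z$ is subgaussian. Let $G$ be the matrix of these vectors for one batch. Its rows are independent.

For a fixed clustering of the batch, write $\Pi=XX^T$, where $X$ has at most $k$ orthonormal columns. Then $X^TG$ is subgaussian in dimension at most $kr=L$. There are at most $k^L$ clusterings, so (F2) and Jensen's inequality give

$$\mathbb E\|G\|_{(k)}^2\le4\ln\big(k^L\,2^{L/2}\big)\lesssim L\ln k .$$

Dividing by $\tau^2\gtrsim\gamma^{-1}\ln k$ and summing over the batches with Lemma 2.2(3) proves the claim. ∎

Compute a constant factor approximation for $k$-means [14]. At the loss of another constant, its centers are input points. Let $C_i$ be the center closest to $A_i$, and set

$$W=A-C,\qquad V=\|W\|^2 .$$

Thus $V\lesssim\mathrm{cost}_A(\Pi)$ for every $k$-clustering $\Pi$. If $V=0$, the input has at most $k$ distinct points, so we assume $V>0$.

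As in [2, 5], we group the points into rings. For $j\in\mathbb Z$, ring $j$ contains the points with $2^{j-1}<\|W_i\|\le2^j$. A ring is *heavy* if its points contribute more than $(\varepsilon/k)^2V$ to $V$. Points in no heavy ring are *light*.

A *block* consists of the points of a heavy ring that share a center. There are at most $k^3/\varepsilon^2$ blocks. We put $\rho_i=2^j$ for a point in heavy ring $j$ and $\rho_i=0$ for a light point, so that $\sum_i\rho_i^2\le4V$. Let $W^0$ be $W$ with all but the light rows set to zero.

The light points may carry almost all of the cost. Nevertheless, they barely affect any centroid.

**Lemma 4.2.** $\|W^0\|_{(k^2)}^2\le32\,\varepsilon^2V$.

*Proof.* Let $v=(\varepsilon/k)^2V$. For any set $S$ of rows,

$$\sum_{i\in S}\|W^0_i\|\le\sum_{j\in\mathbb Z}\min\big(|S|\,2^j,\ v\,2^{1-j}\big)\le4\sqrt{2|S|v}.$$

Hence each of the at most $k^2$ clusters contributes at most $32v$. ∎

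The algorithm has a parameter $\sigma\in[\varepsilon,1]$, and we write $\eta=\varepsilon/\sigma$. In high dimension we will take $\sigma=1$.

---

**Algorithm 1** Labeling the Points

1. Label each light point by its center and every other point by its block. Steps 2–4 are applied to each block separately.
2. If $\sigma<1$, label $W_i$ by a closest point in a $\sigma\rho_i$-net of the block, and let $W_i'$ be $W_i$ minus that point. If $\sigma=1$, let $W'_i=W_i$. Put $Z_i=W_i'/(\sigma\rho_i)$, so that $\|Z_i\|\le1$.
3. Label the rows of $Z$ by Lemma 4.1 with parameters $(k,\eta)$.
4. Apply whichever of the following has the smaller bound on the number of labels.
   - **(a) Ellipsoid.** Let $M=W^TW/V+M_0/k+I/d$, where $M_0$ projects onto the span of the centers. Let $h=\sqrt{k\ell}/\eta$. Label $Z_i$ by its cell in Lemma 2.3(1), and let $Z_i^\circ$ be the net point of that cell. Label the vectors $\sqrt h\,(Z_i-Z_i^\circ)M^{1/2}$ by Lemma 4.1 with parameters $(k^2,\ell/h)$.
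   - **(b) Polytope.** Let $\nu$ pick $W_i/\|W_i\|$ with probability $\|W_i\|^2/V$. Once for all blocks, sample $a_1,\dots,a_K$ by Lemma 2.4 with $\delta=\ell^{-1/2}$ and $\beta=1/(k\ell)$. The *test directions* of a block are the $a_j$ and the unit vectors pointing from its center to the other centers. Label $Z_i$ by its cell in Lemma 2.3(2) for these directions and accuracy $\eta$. Also label the rows of $Z$ by Lemma 4.1 with parameters $(k,\min(1,\eta^2\ell))$.
5. Return the partition $P$ in which two points are together if all their labels agree.

---

**Lemma 4.3.** *For $\varepsilon\le1/2$ and a suitable $\sigma$, the partition has $\exp(O(\Psi(R^+)))$ parts.*

*Proof.* We add up the logarithms of the numbers of labels.

- Step 1 contributes $O(\ln(k/\varepsilon))$. This is $O(\Psi(R^+))$, because $d\ln(1+\frac{R}{d+\ell})\ge\ln(1+\frac{R}{1+\ell})$ and $R\gtrsim\ell/\varepsilon$.
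- Step 2 contributes at most $d\ln(3/\sigma)$, and nothing if $\sigma=1$.
- Step 3 contributes $O(\ell/\eta)\le O(R^+(\eta))$.
- Step 4(a) contributes $O(\sqrt{k\ell}/\eta)$. Since $K\in O(k\ell^3)$, Step 4(b) contributes $O(\ell+\eta^{-2}\ln(2+\eta^2k\ell^3))$. If $\eta^2k\ell\le1$, the first bound is $O(R(\eta))$. Otherwise the two bounds match the two terms of $R^+(\eta)$. In both cases the smaller one is $O(R^+(\eta))$.

If $R^+(\varepsilon)\le2(d+\ell)$, then $R^+\lesssim\Psi(R^+)$ and we take $\sigma=1$.

Otherwise take $\sigma=\max(\varepsilon,(d+\ell)/R^+(\varepsilon))$. Either $\eta=1$, or $R^+(\eta)\le\sigma R^+(\varepsilon)=d+\ell$. Hence $R^+(\eta)\lesssim d+\ell$. Both this quantity and $d\ln(3/\sigma)$ are $O(\Psi(R^+))$. ∎

We call a run *good* if two conditions hold. First, if Step 4(b) is used, its sample satisfies Lemma 2.4. Second, for each of the two uses of Lemma 4.1, say with parameters $(k',\gamma)$,

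$$\sum_{\text{blocks}}\rho^2\,\|\Xi\|_{(k')}^2\lesssim\gamma V. \tag{1}$$

Here $\rho$ and $\Xi$ are the radius and the error matrix of the block. By Markov's inequality, a run is good with probability at least $0.9$.

**Definition 4.4.** A matrix $E$ is *negligible* if $E=E^0+E'$, where $E'$ vanishes on the light rows,

$$\|E^0\|_{(k^2)}^2\lesssim\varepsilon^2V,\qquad\|E'\|_{(k)}^2\lesssim\varepsilon V,$$

and the condition corresponding to the choice in Step 4 holds:

- **(a)** $\|E'M^{1/2}\|_{(k^2)}^2\lesssim\varepsilon^2V/k$.
- **(b)** $\|E'\|_{(k)}^2\lesssim\varepsilon^2\ell V$, and $|\langle E_i',a\rangle|\le\varepsilon\rho_i$ for every test direction $a$ of the block of $i$.

**Lemma 4.5.** *In a good run, $E=A-PA$ is negligible.*

*Proof.* Set $W_i'=0$ for light points. Centers and net points are constant on the parts of $P$. Hence $E=E^0+E'$ with $E^0=(I-P)W^0$ and $E'=(I-P)W'$. The bound on $E^0$ follows from Lemmas 4.2 and 2.2(2).

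On a block, $E'=\sigma\rho\,(I-P)Z=\sigma\rho\,(I-P)\Xi$. By Lemma 2.2 and (1), we get $\|E'\|_{(k)}^2\lesssim\sigma^2\gamma V$. This is at most $\varepsilon V$ for the $\gamma$ of Step 3, and at most $\varepsilon^2\ell V$ for the $\gamma$ of Step 4(b).

In case (a), the same argument gives $\|E'M^{1/2}\|_{(k^2)}^2\lesssim\sigma^2V\ell/h^2=\varepsilon^2V/k$. In case (b), each part lies in one cell, so $|\langle E'_i,a\rangle|\le\sigma\rho_i\eta=\varepsilon\rho_i$. ∎

## 5 Analysis of the Sketch

For a $k$-clustering $\Pi$, define

$$U=\Pi A-C=\Pi W-(I-\Pi)C .$$

The following is our main technical lemma.

**Lemma 5.1.** *In a good run, every negligible $E$ and every $k$-clustering $\Pi$ satisfy*

$$|\langle U,E\rangle|+\|\Pi E\|^2\lesssim\varepsilon\,\mathrm{cost}_A(\Pi).$$

*Proof.* Write $\Phi=\mathrm{cost}_A(\Pi)$ and recall that $V\lesssim\Phi$. By the triangle inequality, both $\|U\|$ and $\|(I-\Pi)C\|$ are at most $\sqrt\Phi+\sqrt V\lesssim\sqrt\Phi$.

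The bound $\|\Pi E\|^2\lesssim\varepsilon V$ is immediate from Definition 4.4. Since $U$ has at most $k^2$ distinct rows, Lemma 2.2(1) gives $|\langle U,E^0\rangle|\lesssim\varepsilon\Phi$. It remains to bound $\langle U,E'\rangle$.

*Case (a).* We have $W^TW\preceq VM$, and $\Pi$ has rank at most $k$. Hence $\|\Pi WM^{-1/2}\|^2\le kV$. The rows of $(I-\Pi)C$ lie in the span of the centers, and $M_0\preceq kM$. Hence $\|(I-\Pi)CM^{-1/2}\|^2\le k\|(I-\Pi)C\|^2$. Therefore

$$|\langle U,E'\rangle|\le\|UM^{-1/2}\|\cdot\|E'M^{1/2}\|_{(k^2)}\lesssim\sqrt{k\Phi}\cdot\varepsilon\sqrt{V/k}\lesssim\varepsilon\Phi .$$

*Case (b).* We first consider $(I-\Pi)C$. If point $i$ is in cluster $S$, its row is the average of $C_i-C_{i'}$ over $i'\in S$. When $i$ is not light, each of these vectors is a multiple of a test direction of its block. By Cauchy–Schwarz,

$$\begin{aligned}|\langle(I-\Pi)C,E'\rangle|&\le\varepsilon\sum_S\sum_{i\in S}\frac{\rho_i}{|S|}\sum_{i'\in S}\|C_i-C_{i'}\|\\&\le2\varepsilon\sqrt V\Big(\sum_S\frac1{|S|}\sum_{i,i'\in S}\|C_i-C_{i'}\|^2\Big)^{1/2}.\end{aligned}$$

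The sum in parentheses equals $2\|(I-\Pi)C\|^2$, so this term is $O(\varepsilon\Phi)$.

We now consider $\Pi W$. Let $\mathcal K$ be the convex hull of $\pm a_1,\dots,\pm a_K$. For a cluster $S$, let $w_S$ be the mean of $W_i$ and $r_S$ the mean of $\|W_i\|$ over $i\in S$. Write $w_S=g_S+e_S$, where $g_S$ is the point of $r_S\mathcal K$ closest to $w_S$.

If $e_S\ne0$, let $v=e_S/\|e_S\|$. Then $g_S$ maximizes $\langle v,\cdot\rangle$ over $r_S\mathcal K$, so

$$\|e_S\|=\frac1{|S|}\sum_{i\in S}\Big(\langle v,W_i\rangle-\|W_i\|\max_j|\langle v,a_j\rangle|\Big).$$

Every summand is at most $\|W_i\|$. By Lemma 2.4, the points whose summand exceeds $\delta\|W_i\|$ satisfy $\sum\|W_i\|^2\le\beta V$. Thus $\|e_S\|\le\delta r_S+\sqrt{\beta V/|S|}$. Since $\sum_S|S|r_S^2\le V$, we obtain

$$\sum_S|S|\,\|e_S\|^2\le2\delta^2V+2k\beta V=4V/\ell .$$

By Lemma 2.2(1), the vectors $e_S$ contribute at most $2\sqrt{V/\ell}\,\|E'\|_{(k)}\lesssim\varepsilon V$ to $|\langle\Pi W,E'\rangle|$. The vectors $g_S$ contribute at most $\varepsilon\sum_S\sum_{i\in S}\rho_ir_S\le2\varepsilon V$. ∎

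**Theorem 5.2.** *Let $A$ be an $n\times d$ matrix, $k\ge2$ and $0<\varepsilon\le1/2$. In randomized time polynomial in $n,d,k$ and $1/\varepsilon$, we can compute a partition $P$ with $\exp(O(\Psi(R^+)))$ parts such that, with probability at least $0.9$, $PA$ is an $(\varepsilon,k)$-cost preserving sketch of $A$ with offset $\kappa=\|A-PA\|^2$.*

*Proof.* Let $E=A-PA$. We have $\|PA\|^2+\kappa=\|A\|^2$. Also $\langle C,E\rangle=0$, because $PC=C$. Hence

$$\mathrm{cost}_{PA}(\Pi)+\kappa-\mathrm{cost}_A(\Pi)=\|\Pi A\|^2-\|\Pi(A-E)\|^2=2\langle U,E\rangle-\|\Pi E\|^2 .$$

The theorem follows from Lemmas 4.3, 4.5 and 5.1 after rescaling $\varepsilon$. All nets are chosen greedily among the data, so the number of arithmetic operations is polynomial. ∎

## 6 A Lower Bound for Arbitrary Encodings

Let $p,b,g$ be positive integers with $k':=p2^b\le k$, and let $D=pbg$. We arrange the coordinates of $\mathbb R^D$ in $p$ arrays, each with $b$ rows and $g$ columns. An *anchor* is a unit vector that is supported on one column of one array and has entries $\pm b^{-1/2}$ there. There are $gk'$ anchors.

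Every $\omega\in\{\pm1\}^D$ splits the anchors into $k'$ groups. The groups are indexed by $t=(a,s)$ with $a\in[p]$ and $s\in\{\pm1\}^b$. For each column $c$ of array $a$, group $t$ contains the anchor on that column whose sign in row $r$ is $s_r\omega_{a,r,c}$. Let $u_t$ be the mean of the group. Note that $u_{(a,-s)}=-u_{(a,s)}$.

Let $\mathcal Y=\{\pm D^{-1/2}\}^D$. For $y\in\mathcal Y$, let $T(y)$ be the index $t$ that maximizes $\langle y,u_t\rangle$, with ties broken uniformly at random.

**Lemma 6.1.** *Let $\varepsilon\le1$. For every integer $1\le D_0\le R$, we can choose $p,b,g$ with $D_0/2\le D\le D_0$ such that the following hold.*

1. *For fixed $\omega$ and uniform $y\in\mathcal Y$, the index $T(y)$ is uniform.*
2. *For fixed $y\in\mathcal Y$ and uniform $\omega$, we have $\mathbb E\,u_{T(y)}=\theta y$, where $\theta\gtrsim\varepsilon\sqrt{R/(D_0+\ell)}$ does not depend on $y$.*

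*Proof.* Up to tie breaking, $T(y)$ depends only on the entrywise product of $\omega$ and $\operatorname{sign}(y)$. This product is uniform in both claims. Permuting arrays and negating rows acts transitively on the indices, which gives the first claim.

Permuting arrays, rows and columns acts transitively on the coordinates. Hence all coordinates of the entrywise product of $u_{T(y)}$ and $\operatorname{sign}(y)$ have the same mean. This shows $\mathbb Eu_{T(y)}=\theta y$, with

$$\theta=\mathbb E\max_t\langle y,u_t\rangle=\frac1{g\sqrt{bD}}\ \mathbb E\max_a\sum_r\Big|\sum_c\omega_{a,r,c}\Big| .$$

We apply (F3) in two ways. A single array shows that the last expectation is $\gtrsim b\sqrt g$. Dropping the absolute values shows that it is $\gtrsim\sqrt{bg\min(bg,\log p)}$. Since $\log_2k'=b+\log_2p$, we get

$$\theta^2\gtrsim\frac{\min(bg,\ \log_2k')}{gD}. \tag{2}$$

If $D_0\le\ell$, take $p=g=1$ and $b=D_0$. Then $\theta=1$, which suffices because $\varepsilon^2R\lesssim\ell$.

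Otherwise take

$$p=\min(\lfloor D_0/\ell\rfloor,\lfloor k/2\rfloor),\qquad b=\lfloor\log_2(k/p)\rfloor,\qquad g=\lfloor D_0/(pb)\rfloor .$$

These integers are positive, $k'\le k$, and $D_0/2\le D\le D_0$. Both $bg$ and $\log_2k'$ are at least $\ell/2$. By (2), for either value of $p$,

$$\theta^2\gtrsim\frac{\ell pb}{D_0^2}\gtrsim\frac{\ln(1+k\ell/D_0)}{D_0}.$$

Finally, $D_0\le R\le\sqrt{k\ell}/\varepsilon$ implies $\ln(1+k\ell/D_0)\ge\ln(1+\varepsilon\sqrt{k\ell})=\varepsilon^2R$. ∎

**The Hard Instances.** Let $n\ge(k/\varepsilon)^{c_1}$ for a large constant $c_1$, and let $m$ be the largest multiple of $gk'$ with $3m\le n$. An instance has $m$ *free points*

$$x_i=\sum_{j=1}^J4^{-j}y_i^j,$$

where the $y_i^j$ are independent and uniform in $\mathcal Y$. It also has $m/(gk')$ copies of each anchor. Its remaining points are at the origin. All points have norm at most $1$, so all clusterings have cost at most $2m$.

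**Lemma 6.2.** *Let $\Gamma$ be a function of the instance. Suppose that, for every $k$-clustering, the costs of any two instances with the same value of $\Gamma$ differ by $O(\varepsilon m)$. If $4^J\le c_2\theta/\varepsilon$ for a small enough constant $c_2$, then $H(\Gamma)\ge mDJ/4$.*

*Proof.* Fix $j\le J$, write $y^j=(y_i^j)_{i\le m}$, and let $F=(\Gamma,y^1,\dots,y^{j-1})$. Let $x'$ be an independent copy of $x$ conditioned on $F$. Independently draw a uniform $\omega$, and put $t_i=T(y_i^j)$, with ties broken independently.

By Lemma 6.1(1) and a Chernoff bound, with probability at least $1-\varepsilon$ no index is taken more than $2m/k'$ times. In this event we form two clusterings. In both, cluster $t=(a,s)$ contains the free points with $t_i=t$, padded to size $2m/k'$ with points at the origin. In the first clustering, it also contains all copies of the anchors in group $(a,s)$. In the second, it contains those of group $(a,-s)$.

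Fewer than $3gk'\le\varepsilon m$ points at the origin remain. Adding them to any cluster changes the cost by at most $\varepsilon m$, so we may ignore them.

Let $\Sigma_t$ be the sum of the free points in cluster $t$. The two costs differ by

$$\frac{k'}{3m}\sum_t\Big(\big\|\Sigma_t+\tfrac m{k'}u_t\big\|^2-\big\|\Sigma_t-\tfrac m{k'}u_t\big\|^2\Big)=\frac43\sum_i\langle x_i,u_{t_i}\rangle .$$

Apply the same two partitions of the row indices to $x'$. Since $x$ and $x'$ have the same value of $\Gamma$, we get $\sum_i\langle x_i-x_i',u_{t_i}\rangle\lesssim\varepsilon m$. Outside the event above, this sum is at most $m$. Taking expectations and using Lemma 6.1(2),

$$\theta\sum_i\mathbb E\langle x_i-x_i',\,y_i^j\rangle\lesssim\varepsilon m. \tag{3}$$

We expand the inner product digit by digit. Digits before $j$ cancel. Digit $j$ contributes $4^{-j}(1-\mathbb E\|\mathbb E[y_i^j\mid F]\|^2)$. The later digits of $x_i$ contribute zero in expectation, and those of $x_i'$ contribute at most $4^{-j}/3$ in absolute value. Hence (3) yields

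$$\frac1m\sum_i\mathbb E\big\|\mathbb E[y_i^j\mid F]\big\|^2\ge\frac23-O(4^j\varepsilon/\theta)\ge\frac12 .$$

By (F4), $I(y^j;F)\ge mD/4$. The digits are independent, so $I(y^j;F)=I(y^j;\Gamma\mid y^1,\dots,y^{j-1})$. Summing over $j$ with the chain rule proves the lemma. ∎

An *$(\varepsilon,k)$-encoding* maps each input to a bit string, from which a fixed decoder recovers the cost of every $k$-clustering up to a $(1\pm\varepsilon)$ factor.

**Theorem 6.3.** *There are constants $\varepsilon_0,c_1>0$ such that the following hold for all $k\ge2$, $d\ge1$ and $0<\varepsilon\le\varepsilon_0$.*

1. *If $n\ge(k/\varepsilon)^{c_1}$ and $\Delta\ge kd/\varepsilon$, every $(\varepsilon,k)$-encoding for $n$ points in $\{-\Delta,\dots,\Delta\}^d$ uses $\Omega(n\Psi(R))$ bits in the worst case.*
2. *There is a finite input in $\mathbb R^d$ all of whose $(\varepsilon,k)$-cost preserving sketches, in any dimension and with any offset, have $\exp(\Omega(\Psi(R)))$ distinct rows.*

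*Proof.* Take $D_0=\min(d,\lfloor c_3R\rfloor)$ for a small constant $c_3$. Since $R\gtrsim\ell/\varepsilon$, choosing $c_3$ and then $\varepsilon_0$ small makes $D_0\ge1$ and makes $R/(D_0+\ell)$ exceed any desired constant. By Lemma 6.1, we may use Lemma 6.2 with $J\gtrsim\ln(R/(D_0+\ell))$. For either value of $D_0$, every $\Gamma$ as in that lemma satisfies

$$H(\Gamma)\gtrsim n\,d\ln\Big(1+\frac R{d+\ell}\Big). \tag{4}$$

*First claim.* Round the coordinates of the hard instances to multiples of $1/\Delta$. Each point moves by at most $\varepsilon$, so each cost changes by $O(\varepsilon m)$. The encoding of the rounded and rescaled instance is therefore a valid $\Gamma$, and (4) applies.

For the term $\ell$ of $\Psi$, consider inputs on a line that take each of the values $1,\dots,k$ and no others. The encoding determines the unique $k$-clustering of cost zero. There are at least $k^{n-k}$ possibilities, so $\Omega(n\ell)$ bits are needed.

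*Second claim.* Suppose that every input has a sketch with at most $N$ distinct rows. Let $\Gamma$ record which rows are equal. Let it also record the offset and the squared distances between distinct rows, rounded to multiples of $\varepsilon$. The clustering with a single cluster shows that these numbers are $O(m)$.

The cost of a cluster $S$ in the sketch is $|S|^{-1}\sum_{i<i'\in S}\|B_i-B_{i'}\|^2$. Hence $\Gamma$ determines all costs up to $O(\varepsilon m)$. Moreover,

$$H(\Gamma)\le n\ln N+O(N^2\ln(n/\varepsilon)).$$

Letting $n$ grow in (4) gives $\ln N\gtrsim d\ln(1+R/(d+\ell))$.

Finally, $N\ge k$. Indeed, for an input of $k$ distinct points, the clustering into singletons forces the offset to be zero, and then no two rows of the sketch can coincide. ∎

## A Omitted Proofs

*Proof of Lemma 2.3.* Let $\|\cdot\|_*$ be a seminorm, let $\mathcal B=\{z:\|z\|_*\le r\}$, and let $\mu$ be the centered Gaussian measure with covariance $s^2I$. Since $\mathcal B$ is symmetric, every $z$ in the Euclidean unit ball satisfies

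$$\mu(z+\mathcal B)=e^{-\|z\|^2/(2s^2)}\int_{\mathcal B}\cosh(\langle z,w\rangle/s^2)\,d\mu(w)\ge e^{-1/(2s^2)}\mu(\mathcal B).$$

A maximal set of points with pairwise $\|\cdot\|_*$-distances above $2r$ gives disjoint translates of $\mathcal B$. It therefore has at most $e^{1/(2s^2)}/\mu(\mathcal B)$ elements, and its cells have diameter at most $4r$.

For the first claim, take $\|z\|_*=\|zM^{1/2}\|$, $r=1/(4\sqrt h)$ and $s^2=r^2/6$. Markov's inequality gives $\mu(\mathcal B)\ge1/2$.

For the second, take $\|z\|_*=\max_j|\langle z,a_j\rangle|$, $r=\eta/4$ and $r^2/(2s^2)=\ln(2+\eta^2K)$. By Šidák's inequality [19], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus

$$\mu(\mathcal B)\ge\Big(1-\frac1{2+\eta^2K}\Big)^K\ge e^{-2/\eta^2}.\qquad∎$$

*Proof of Lemma 2.4.* Draw a second sample of size $K$. Suppose that the conclusion fails for some $v$. Then, with probability at least $1/2$, at least $\beta K/2$ vectors $a$ of the second sample satisfy $\langle v,a\rangle>\delta+\max_j\langle v,a_j\rangle$.

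Condition on the pooled $2K$ vectors. By Lemma 2.3(2), the unit ball has a partition into $\exp(O(\delta^{-2}\ln K))$ cells, on each of which all $2K$ inner products vary by at most $\delta/2$. Fix a representative of each cell.

Sort the pooled vectors by their inner product with the representative of $v$. In the event above, the top $\lceil\beta K/2\rceil$ of them all belong to the second sample. For a fixed representative, a random split of the pool has this property with probability at most $2^{-\beta K/2}$. A union bound over the cells completes the proof. ∎

## B Encoding Polynomially Many Points

Storing the sketch of Theorem 5.2 requires a table of exponentially many centroids. Here we show that the labels and a short header already determine all costs.

**Theorem B.1.** *For $k\ge2$, $0<\varepsilon\le1/2$ and $\Delta\ge2$, there is an $(\varepsilon,k)$-encoding for $n$ points in $\{-\Delta,\dots,\Delta\}^d$ that uses*

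$$O(n\Psi(R^+))+(kd/\varepsilon)^{O(1)}\log(n\Delta)$$

*bits. We make no claim on its running time.*

*Proof.* We run Algorithm 1 with three changes.

- Each net is a canonical net of the whole ball rather than of the data. The size bounds are unchanged.
- In Lemma 4.1 we skip the projection and the case $Q\ge s$. Batches then have size at most $k^2(d+1)$. They are formed in the order of the row indices, so the position of a row in its batch need not be stored.
- The codebooks come from a fixed list of $O(nd\log\Delta)$ choices. For each input, first fix a sample that satisfies Lemma 2.4. Random codebooks then give a good run with constant probability. By a union bound over all inputs, some list contains a good choice for every input.

The header contains the centers, the integer matrix $W^TW$, the list of heavy rings, and the sampled rows of $W$. It also contains the index of a good choice of codebooks, and the points left over from the batches together with their row indices. This takes $(kd/\varepsilon)^{O(1)}\log(n\Delta)$ bits. By the count in Lemma 4.3, the labels take $O(n\Psi(R^+))$ bits.

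Let $A$ and $A^*$ be inputs with the same string. They share $C$, $V$, the blocks, the net points, the cells and the matrices $\hat Z$. Let $E=A-A^*=W-W^*$, and split it into its light rows $E^0$ and its other rows $E'$.

Lemma 4.2, applied to both inputs, bounds $E^0$. On a block we have $E'=\sigma\rho\,(\Xi-\Xi^*)$. In Step 4(a) we likewise have $E'M^{1/2}=\sigma\rho\,h^{-1/2}(\Xi-\Xi^*)$. In Step 4(b), $Z_i$ and $Z_i^*$ lie in the same cell. By (1) and Lemma 2.2(3), $E$ is negligible.

Since

$$\mathrm{cost}_A(\Pi)=\|(I-\Pi)C\|^2+2\langle(I-\Pi)C,W\rangle+V-\|\Pi W\|^2,$$

we get $\mathrm{cost}_{A^*}(\Pi)-\mathrm{cost}_A(\Pi)=2\langle U,E\rangle-\|\Pi E\|^2$. By Lemma 5.1, this has absolute value $O(\varepsilon)\,\mathrm{cost}_A(\Pi)$. After rescaling $\varepsilon$, the decoder may report the costs of any input that produces the given string. ∎

## C A Remark on Coresets

A matrix $B$ with $n$ rows is an *$(\varepsilon,k)$-coreset* of $A$ with offset $\kappa$ if every nonempty set $\mathcal C\subset\mathbb R^d$ of at most $k$ centers satisfies

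$$\sum_i\min_{c\in\mathcal C}\|B_i-c\|^2+\kappa=(1\pm\varepsilon)\sum_i\min_{c\in\mathcal C}\|A_i-c\|^2 .$$

Coresets obtained by sampling have polynomial size [2, 10]. Coresets made of centroids do not. Moreover, the savings of Section 5 disappear, because the centers are now arbitrary.

**Theorem C.1.** *Let $k\ge2$ and let $\varepsilon$ be below an absolute constant. Every input has a partition $P$ with $k^{O(1/\varepsilon^2)}$ parts such that $PA$ is an $(\varepsilon,k)$-coreset with offset. For some inputs of dimension $O(\varepsilon^{-2}\log k)$, every such partition has $k^{\Omega(1/\varepsilon^2)}$ parts.*

*Proof.* For the upper bound, run Steps 1 and 2 with $\sigma=1$, and apply Lemma 4.1 with parameters $(k^2,\varepsilon^2)$. As in Lemma 4.5, with constant probability $E=A-PA$ satisfies $\|E\|_{(k^2)}^2\lesssim\varepsilon^2V$. For any matrix $Y$ with at most $k$ distinct rows,

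$$\|PA-Y\|^2+\|E\|^2-\|A-Y\|^2=2\langle Y-C,E\rangle .$$

The matrix $Y-C$ has at most $k^2$ distinct rows, and both $\|Y-C\|$ and $\sqrt V$ are $O(\|A-Y\|)$. The right-hand side therefore has absolute value $O(\varepsilon)\|A-Y\|^2$. Minimizing over all $Y$ with rows in $\mathcal C$ and rescaling $\varepsilon$ gives the coreset property.

For the lower bound, let the input be $\{\pm D^{-1/2}\}^D$ with $D=\lfloor c\ell/\varepsilon^2\rfloor\ge\ell$. Suppose that $P$ has at most $e^{D/8}$ parts. By (F4), the rows of $B=PA$ have mean squared norm at most $1/4$, and hence mean norm at most $1/2$. A single center at the origin shows that $(\|B\|^2+\kappa)/n\ge1-\varepsilon$.

Now take $k$ independent uniform unit vectors $u_t$ as centers. For every $v$ we have $\mathbb E\max_t\langle v,u_t\rangle=\theta\|v\|$, where $\theta\gtrsim\sqrt{\ell/D}$ by the standard estimate for spherical caps.

The expected cost per point is $2-2\theta$ for the input. For the coreset, including its offset, it is at least $2-\varepsilon-\theta$. The coreset property forces $\theta\le3\varepsilon$, which is false when $c$ is a small enough constant. ∎
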